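# On Metropolis Chains under $d$ Knapsack Constraints: The Weight Ratios Enter with Exponent $d+1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chawla, Li and Scott estimate the exponentially long sums of Winnow and Weighted Majority with a Metropolis chain on $\{0,\ldots,k\}^n$. Up to a logarithm, their mixing bound is linear in $k$ and in two weight ratios: $g$, for exchanging suffixes between two states, and $h$, for changing one position. It requires an untruncated hypercube, and they conjecture that this requirement can be dropped. We determine the price of dropping it. Let the weights obey their conditions on the whole hypercube, and truncate it by $d\ge1$ knapsack hyperplanes. For fixed $d$, $h\ge2$, and $n$ at least polylogarithmic in $kgh$, we construct instances on which every chain that changes one position per step needs $(nkgh)^{d+1}/\mathrm{polylog}(nkgh)$ steps to mix. Conversely, the Metropolis chain always has relaxation time at most $(36n^4kgh)^{d+1}$. Polynomial mixing therefore survives any fixed number of knapsack hyperplanes, and the optimal exponent of each of $k$, $g$ and $h$ is exactly $d+1$. We apply both bounds to the chain used for pruning ensembles.

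**Keywords:** Markov chain Monte Carlo, mixing time lower bounds, truncated hypercubes, canonical paths, Weighted Majority

## 1 Introduction

A multiplicative weight-update algorithm can use exponentially many inputs only if their weighted sum can be evaluated. Chawla, Li and Scott [3] estimate this sum by treating the inputs as states of a Metropolis chain on $\{0,\ldots,k\}^n$. Their general mixing theorem [3, Theorem 5] makes two assumptions. Exchanging suffixes between two states changes the product of their weights by a factor of at most $g$, and changing one position changes a weight by a factor of at most $h$. The relaxation time is then at most $2kn^2gh$. Product weights have $g=1$, while larger $g$ allows the positions to interact.

The theorem does not cover a hypercube truncated by a hyperplane, although their application to ensemble pruning produces one. They expect that the restriction can be removed [3, footnote 2]. They also ask whether the results of Morris and Sinclair [14] for several hyperplanes extend to non-uniform distributions [3, Section 6].

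We settle both questions for weights that obey the two assumptions on the whole hypercube and for *knapsack* hyperplanes, meaning upper bounds on nonnegative loads. Any single hyperplane has this form after renaming symbols. Let $\ell=\lceil\log_2(nkgh)\rceil$, and let $t^*$ be the worst-case relaxation time with $d\ge1$ such hyperplanes. If $h\ge2$ and $n\ge3000d^3\ell^4$, then

$$\left(\frac{nkgh}{9000\,d^3\ell^4}\right)^{d+1}\ \le\ t^*\ \le\ \left(36\,n^4kgh\right)^{d+1}.$$

The upper bound needs neither of these two side conditions. Thus one hyperplane squares the dependence on $k$, $g$ and $h$, and each further hyperplane adds exactly one to the exponent. We do not determine the exponent of $n$.

The lower bound holds for every chain that changes one position per step, reversible or not. Its dependence on $g$ persists for chains that change polylogarithmically many positions. The construction has $d+1$ blocks, each of which loses a factor $g$ when it starts to move, and the hyperplanes force all of them to move together. The upper bound shows that nothing worse can happen: any two states can be joined by a suitable path that changes only $d+1$ cyclic intervals of positions at any one time.

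Section 2 reviews earlier work. Section 3 defines the chain and proves the two bounds. Section 4 applies them to approximate summation and ensemble pruning, and Section 5 lists what remains open.

## 2 Related work

### 2.1 Weighted hypercubes

The theorem of [3] uses canonical paths [15] that correct the positions from left to right. A path through an edge is encoded by the complementary state, made of the symbols not currently in use. Berger et al. [1] use the same kind of argument to bound the relaxation time of a spin system in terms of cutwidth, which plays the role of $\ln g$. These paths can leave a truncated hypercube.

### 2.2 Truncated hypercubes

The closest earlier result is that of Morris and Sinclair [14]. For the uniform distribution, they prove mixing in $O(n^{9/2+\epsilon})$ steps under one hyperplane, and polynomial mixing under any fixed number of knapsack hyperplanes. Their paths visit the positions in a nearly uniform random order. Such a path can alternate $\Theta(n)$ times between the symbols of its two endpoints, and for interacting weights each alternation can cost a power of $g$. So a different family of paths is needed here.

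Faster algorithms for counting knapsack solutions avoid Markov chains. They begin with Dyer [7] and now run in nearly linear time [4, 12]. They concern unweighted counting and do not bound the chain studied here.

### 2.3 Dividing several measures at once

Stromquist and Woodall [17] showed that a few arcs of a circle can carry a prescribed fraction of each of several measures; see also Goldberg and Li [10]. We need a connected family of such sets, but only inequalities between the measures. We obtain it by combining the cycle lemma [6], the price argument of equilibrium theory [9], and Browder's fixed point theorem [2, 16]. Frieze and Pegden [8] have earlier used a related tool, the mountain climbing problem, to build canonical paths for partition chains. Our way of counting paths is modeled on the chain-rule proof of Shearer's inequality [5].

## 3 The Markov chain and its general bounds

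For $p,q\in\{0,\ldots,k\}^n$, define the *splice* $p|_iq=(p_1,\ldots,p_i,q_{i+1},\ldots,q_n)$. Two states are *neighbors* if they differ in exactly one position. A weight function $w:\{0,\ldots,k\}^n\to(0,\infty)$ is *$(g,h)$-bounded* if

$$w(p)\,w(q)\le g\;w(p|_iq)\,w(q|_ip)\quad\text{for all }p,q,i,\tag{1}$$

$$w(p)\le h\,w(q)\quad\text{for all neighbors }p,q.\tag{2}$$

These are the hypotheses of [3, Theorem 5].

Symbol $r$ in position $i$ has a *load* $a_i(r)\in[0,\infty)^d$, with $a_i(0)=0$. Write $a(p)=\sum_ia_i(p_i)$. An *instance with $d$ knapsack hyperplanes* has state space $\Omega=\{p:a(p)\le b\}$ for some $b\in[0,\infty)^d$, and distribution $\pi\propto w$ on $\Omega$. Inequalities between vectors are coordinatewise. When $d=1$, any nonempty half-space has this form: in each position, give the name $0$ to the symbol of least load and subtract that load.

The chain $\mathcal M$ of [3] stays put with probability $1/2$. Otherwise it proposes one of the $kn$ neighbors $q$ of the current state $p$ uniformly, and accepts with probability $\min\{1,\pi(q)/\pi(p)\}$. Here $\pi=0$ outside $\Omega$.

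For any chain with stationary distribution $\pi$, let $Q(p,q)$ be the stationary probability of a step from $p$ to $q$. For neighbors in $\mathcal M$ it equals $\min\{\pi(p),\pi(q)\}/(2kn)$. The *mixing time* $t_{\rm mix}$ is the number of steps needed to reach variation distance $1/4$ from the worst start. For a reversible chain, the *relaxation time* $t_{\rm rel}$ is the least constant such that, for all $f:\Omega\to\mathbb R$,

$$\mathrm{Var}_\pi f\le t_{\rm rel}\sum_{\{p,q\}}Q(p,q)\,(f(p)-f(q))^2 .$$

**Lemma 1** [13, 15] *For $\emptyset\ne S\subsetneq\Omega$, let $R(S)=\min\{\pi(S),\pi(\Omega\setminus S)\}/Q(S,\Omega\setminus S)$. Then $t_{\rm mix}\ge R(S)/4$, and a reversible chain has $t_{\rm rel}\ge R(S)/2$. An irreducible reversible chain with loop probabilities at least $1/2$, started at $p$, is within variation distance $\epsilon$ of $\pi$ after $t_{\rm rel}(\ln 1/\pi(p)+\ln1/\epsilon)$ steps.*

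Throughout, $D=d+1$.

### 3.1 The lower bound

**Theorem 2** *Let $d,k\ge1$ be integers, $g\ge1$, $h\ge2$, and $\ell=\lceil\log_2(nkgh)\rceil$. Let $s\ge\ell$ be an integer, put $N=3000d^3s^2\ell^2$, and assume $n\ge N$. There is a $(g,h)$-bounded instance with $d$ knapsack hyperplanes on which every Markov chain on $\Omega$ with stationary distribution $\pi$ satisfies the following.*

*(a) If it changes at most one position per step, then $t_{\rm mix}\ge(nkgh/(3N))^{d+1}$.*

*(b) If it changes at most $s$ positions per step, then $t_{\rm mix}\ge(g/4)^{d+1}/(2s)$.*

*For reversible chains the same bounds hold for $t_{\rm rel}$.*

**Proof:** *The instance.* Put

$$L=16s\ell,\qquad M=(17ds\ell)^2,\qquad m=\lfloor n/D\rfloor .$$

Then $dL+1\le\sqrt M$ and $m\ge5M$. Take disjoint blocks $0,\ldots,d$, each of $m$ consecutive positions. Leftover positions affect neither weight nor load. If a state has $n_j$ nonzero symbols in block $j$, its *class* is $(t,u_1,\ldots,u_d)$, where

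$$t=M-n_0,\qquad u_j=n_j-M .$$

The hyperplanes are

$$(d+1/L)\,u_j\le t\qquad(j=1,\ldots,d).\tag{3}$$

These read $n_0+(d+1/L)n_j\le(d+1+1/L)M$, so they are knapsack hyperplanes.

Let $\chi(u)=\min\{1,\max\{0,u/s\}\}$, $\lambda=h/2$ and $\lambda_0=2^{-1/(s+1)}\lambda$. Give each state of class $(t,u)$ the weight

$$w=\lambda_0^{-t}g^{-\chi(t)}\prod_{j=1}^d\lambda^{u_j}g^{-\chi(u_j)} .$$

*The weights are $(g,h)$-bounded.* Since $g^{1/s}\le2$, making a zero symbol in a block nonzero multiplies $w$ by a factor in $[h/4,h]$. Replacing one nonzero symbol by another has no effect. As $h\ge2$, this gives (2).

Splicing two states preserves their combined count in each block, so the powers of $\lambda$ and $\lambda_0$ cancel in (1). So do the factors of every block that the splice does not cut. At most one block is cut, and its remaining factor is $g^{-\psi(n_j)}$ for a monotone $\psi$ with values in $[0,1]$. Let $x,y$ be the counts of $p$ to the left and right of the cut in this block, and let $x',y'$ be those of $q$. Condition (1) follows from

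$$[\psi(x+y')-\psi(x+y)]-[\psi(x'+y')-\psi(x'+y)]\le1 .$$

This holds because both brackets lie in $[0,1]$ or both lie in $[-1,0]$.

*Masses of classes.* A block has $\nu(x)=\binom mxk^x$ fillings with $x$ nonzero symbols. Put $\kappa=k(m-M)/M$. For $i\ge0$ in the relevant range,

$$\frac{\nu(M+i+1)}{\nu(M+i)}=\kappa\,\frac{1-i/(m-M)}{1+(i+1)/M},\qquad
\frac{\nu(M-i-1)}{\nu(M-i)}=\frac1\kappa\cdot\frac{1-i/M}{1+(i+1)/(m-M)} .$$

In each formula the last fraction is at most $1$, and it is at least $e^{-(3i+1)/M}$ when $i\le M/2$. Hence $\nu(M+u)\le\kappa^u\nu(M)$ for all $u$, and $\nu(M+u)\ge e^{-2}\kappa^u\nu(M)$ for $|u|\le\sqrt M$.

Let $V=\kappa\lambda$. From $m\ge5M$ and $m\ge0.99\,n/(2d)$ we obtain

$$\max\{4,\ 2nkh/N\}\le V\le nkh .$$

Define the *mass* of a set of states as its total weight divided by that of the class $(0,\ldots,0)$. The mass of class $(t,u)$ is at most

$$U(t,u)=2^{t/(s+1)}\,V^{-t}g^{-\chi(t)}\prod_{j=1}^dV^{u_j}g^{-\chi(u_j)} .$$

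It is at least $e^{-2D}U(t,u)$ when $|t|$ and all $|u_j|$ are at most $\sqrt M$.

Since $V\ge4$, the quantity $V^ug^{-\chi(u)}$ at least doubles when $u$ increases by one. For an integer $t\ge s$ and a real $x\ge s$, summing geometric series gives

$$\mathrm{mass}\{\text{states with this }t\text{ and all }u_j\le x\}\le2^{t/(s+1)+d}\;V^{dx-t}\,g^{-D}.\tag{4}$$

*The bottleneck.* Let $T=d(s+1)$, and let $S$ consist of the states of $\Omega$ with $t\le T$. It contains the class $(0,\ldots,0)$, so its mass is at least $1$.

The class $(dL+1,L,\ldots,L)$ satisfies (3) and lies outside $S$. We have $dL/(s+1)\ge8d\ell$ and $Vg^D\le2^{D\ell}$. The mass of this class is therefore at least

$$e^{-2D}\,2^{8d\ell}\,V^{-1}g^{-D}\ \ge\ 2^{8d\ell-3D-D\ell}\ \ge\ 1 .$$

By stationarity, $Q(S,\Omega\setminus S)$ is at most the probability of the *landing set*, the set of states outside $S$ that can be reached from $S$ in one step. So $R(S)$ is at least the reciprocal of the mass of the landing set.

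In case (a), a step out of $S$ goes from $t=T$ to $t=T+1$ and leaves every $u_j$ unchanged. Before the step, (3) gives $u_j<s+1$, so $u_j\le s$. By (4) with $x=s$, the landing set has mass at most $2^{2d+1}(Vg)^{-D}$. Thus

$$R(S)\ge2\,(Vg/4)^D\ge2\,\bigl(nkgh/(2N)\bigr)^D .\tag{5}$$

In case (b), the landing set has $T<t\le T+s$ and $u_j\le t/d$. By (4) with $x=t/d$, its mass is at most $s\,2^{2d+1}g^{-D}$. Thus $R(S)\ge2(g/4)^D/s$.

Lemma 1 gives both claims, using $(3/2)^D\ge2$ in case (a). □

### 3.2 The matching upper bound

We prove the upper bound for a wider class of distributions, which Section 4.2 needs. Let $\varphi:[0,\infty)^d\to[0,\infty)$ be log-concave and nonincreasing in each coordinate, with $\varphi(0)>0$. Set

$$\pi(p)=\frac{w(p)\,\varphi(a(p))}W,\qquad W=\sum_pw(p)\,\varphi(a(p)),\tag{6}$$

and let $\Omega$ be the support of $\pi$. Knapsack hyperplanes are the case in which $\varphi$ is the indicator of $\{r:r\le b\}$.

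The paths will pass through mixtures of their endpoints. Given $p$ and $q$, and $y\in\{0,1\}^n$, let $x^y$ be the state with $p_i$ where $y_i=0$ and $q_i$ where $y_i=1$. Let $c(y)$ be the number of $i<n$ with $y_i\ne y_{i+1}$. Applying (1) repeatedly would charge a factor $g$ for each such alternation. The first lemma reduces the charge to $\sqrt g$, up to an affine correction.

**Lemma 3** *If $w$ satisfies (1), then for all $p,q$ there is an affine $\Lambda:\mathbb R^n\to\mathbb R$ with $\Lambda(0^n)=\ln w(p)$, $\Lambda(1^n)=\ln w(q)$, and*

$$w(x^y)\ge g^{-c(y)/2}\,e^{\Lambda(y)}\quad\text{for all }y\in\{0,1\}^n .$$

**Proof:** Let $f(y)=\ln w(x^y)+\frac12c(y)\ln g$. Consider the linear program that minimizes the expectation of $f$ over distributions on $\{0,1\}^n$ whose marginals all equal $1/2$. Its feasible region is a rational polytope, so some optimum is the uniform distribution on a finite list of words. Among optimal lists of that length, choose one with the least total value of $c$.

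Suppose that a word $y$ in the list has $y_i\ne y_{i+1}$. Columns $i$ and $i+1$ of the list have equal sums, so another word $y'$ has $(y'_i,y'_{i+1})=(y_{i+1},y_i)$. Replace $y,y'$ by $y|_iy'$ and $y'|_iy$. The marginals are unchanged, and the total of $c$ falls by $2$. By (1), applied to the two new mixtures, the total of $\ln w$ rises by at most $\ln g$. So the total of $f$ does not rise, contradicting the choice of the list.

The list therefore contains only $0^n$ and $1^n$, and the optimum is $(f(0^n)+f(1^n))/2$. By duality, some affine $\Lambda$ with $\Lambda\le f$ on $\{0,1\}^n$ takes this value at $(\frac12,\ldots,\frac12)$. This forces $\Lambda=f$ at both $0^n$ and $1^n$. □

A *pattern* is a word $G\in\{0,1,*\}^n$. We identify it with the closed face of $[0,1]^n$ in which the starred coordinates are free. A *run* is a nonempty sequence of cyclically consecutive positions that all hold $1$, except that the last may hold $*$. A pattern is *simple* if its nonzero positions can be partitioned into at most $D$ runs. We use the following properties.

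- A simple pattern has at most $D$ stars, and replacing a star by $0$ or $1$ keeps it simple.
- Every vertex $y$ of a simple pattern has $c(y)\le2D$.
- A run is determined by its start, length and last symbol. Hence there are at most $(2n^2+1)^D\le(3n^2)^D$ simple patterns. At most $n(3n^2)^d$ of them have a star in a given position.

**Theorem 4** (Browder [2]; see also [16]) *Let $\Delta$ be a nonempty compact convex subset of a Euclidean space, and let $\Phi:\Delta\times[0,1]\to\Delta$ be continuous. Then $\{(u,t):\Phi(u,t)=u\}$ has a connected subset that meets both $\Delta\times\{0\}$ and $\Delta\times\{1\}$.*

**Lemma 5** *Let $v_1,\ldots,v_n\in\mathbb R^D$ have sum zero. Put $F(y)=\sum_iy_iv_i$ and $K=\{y\in[0,1]^n:F(y)\ge0\}$. There is a sequence of distinct simple patterns from $0^n$ to $1^n$, all meeting $K$, in which consecutive patterns differ in exactly one position, where one of them has a star.*

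**Proof:** Let $K_\epsilon$ be the set of $y\in[0,1]^n$ for which every coordinate of $F(y)$ is at least $-D\epsilon$. Patterns are compact and finite in number. We can therefore fix $\epsilon>0$ such that every pattern meeting $K_\epsilon$ also meets $K$.

Let $\sigma:\mathbb R/n\mathbb Z\to\mathbb R^D$ be a closed curve, linear between consecutive integers, with $\sigma(i)-\sigma(i-1)=v_i$. Let $\Delta$ be the simplex of probability vectors in $\mathbb R^D$. Triangulate $\Delta$ so finely that $|\langle u-u',\sigma(x)\rangle|\le\epsilon/2$ for all $x$ whenever $u$ and $u'$ share a cell. Label each vertex $u'$ of the triangulation by an integer point $j$ of the circle at which $\langle u',\sigma(\cdot)\rangle$ is minimal.

For $u\in\Delta$, let $\psi_j(u)$ be the sum of its barycentric coordinates at vertices labeled $j$. These functions are continuous and sum to $1$. At most $D$ of them are positive at any $u$, and

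$$\psi_j(u)>0\quad\Longrightarrow\quad\langle u,\sigma(x)-\sigma(j)\rangle\ge-\epsilon\ \text{ for all }x.\tag{7}$$

For $t\in[0,1]$, let $A(u,t)$ be the union of the arcs $[j,\,j+tDn\,\psi_j(u)]$ over all $j$ with $\psi_j(u)>0$. An arc of length at least $n$ is the whole circle. Let $y_i(u,t)$ be the length of $A(u,t)\cap[i-1,i]$. Then $y(u,t)$ is continuous and $y(u,0)=0^n$. Also $y(u,1)=1^n$, because some $\psi_j(u)$ is at least $1/D$.

Unless it is the whole circle, $A(u,t)$ is a disjoint union of at most $D$ arcs $[j,x]$, each starting at an integer $j$ with $\psi_j(u)>0$. So $y(u,t)$ lies in a simple pattern. Each arc contributes $\sigma(x)-\sigma(j)$ to $F(y(u,t))$, and the whole circle contributes $0$. By (7),

$$\langle u,F(y(u,t))\rangle\ge-D\epsilon .\tag{8}$$

Let $\Phi(u,t)$ be the point of $\Delta$ nearest to $u-F(y(u,t))$. If $\Phi(u,t)=u$, then $\langle u'-u,F(y(u,t))\rangle\ge0$ for all $u'\in\Delta$. Taking $u'$ to be each unit vector and using (8) shows that $y(u,t)\in K_\epsilon$. Apply Theorem 4 and take the image under $y$. This gives a connected set $Z\subseteq K_\epsilon$ that contains $0^n$ and $1^n$ and is covered by simple patterns.

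This cover is finite and closed. Hence there are points $y^0=0^n,y^1,\ldots,y^r=1^n$ of $Z$ and simple patterns $H_1,\ldots,H_r$ with $y^{j-1},y^j\in H_j$. For each $j$, begin at the smallest face containing $y^{j-1}$ and add stars one at a time to reach $H_j$. Then remove stars one at a time to reach the smallest face containing $y^j$. Every pattern visited is simple and contains a point of $Z$, so it meets $K$. Erasing loops finishes the proof. □

We apply Lemma 5 with $d$ coordinates that control the loads and one that controls probability. The extra coordinate lets us count paths without using a complementary state.

**Theorem 6** *If $w$ is $(g,h)$-bounded and $\pi$ has the form (6), then $\mathcal M$ is irreducible on $\Omega$ and*

$$t_{\rm rel}\le(36\,n^4kgh)^{d+1}.$$

**Proof:** *The paths.* Fix $p,q\in\Omega$. Define the conditional probabilities

$$P_i=\pi(p_i\mid p_1,\ldots,p_{i-1}),\qquad P'_i=\pi(q_i\mid q_1,\ldots,q_{i-1}).$$

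They are positive, with $\prod_iP_i=\pi(p)$ and $\prod_iP'_i=\pi(q)$. Take $\Lambda$ from Lemma 3 and write $\bar y=\frac1n\sum_iy_i$. Let $K$ be the set of $y\in[0,1]^n$ satisfying

$$\sum_i\bigl[(1-y_i)a_i(p_i)+y_ia_i(q_i)\bigr]\le(1-\bar y)\,a(p)+\bar y\,a(q),\tag{9}$$

$$\sum_i\bigl[(1-y_i)\ln P_i+y_i\ln P'_i\bigr]\le\Lambda(y)+(1-\bar y)\ln\varphi(a(p))+\bar y\ln\varphi(a(q))-\ln W .\tag{10}$$

These are $D$ affine inequalities, and each is an equality at both $0^n$ and $1^n$. So $K$ has the form required by Lemma 5. Take the resulting sequence of patterns. Map a pattern $G$ to the state $z_{pq}(G)$ whose $i$th symbol is $p_i$, $q_i$ or $0$ according as $G_i$ is $0$, $1$ or $*$. This gives a walk from $p$ to $q$ of at most $(3n^2)^D$ steps, each changing at most one position.

*Probabilities along a path.* Let $G$ be simple, $y\in G\cap K$ and $z=z_{pq}(G)$. Loads are nonnegative and $a_i(0)=0$, so $a(z)$ is at most the left side of (9). Monotonicity and log-concavity give

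$$\varphi(a(z))\ge\varphi(a(p))^{1-\bar y}\,\varphi(a(q))^{\bar y}.$$

Some vertex $y^*$ of $G$ has $\Lambda(y^*)\ge\Lambda(y)$. It satisfies $c(y^*)\le2D$, and $z$ differs from $x^{y^*}$ in at most $D$ positions. Lemma 3 and (2) give $w(z)\ge(gh)^{-D}e^{\Lambda(y)}$. Combining these two bounds with (10),

$$\pi(z)\ge(gh)^{-D}\prod_iP_i^{\,1-y_i}(P'_i)^{y_i}.\tag{11}$$

In particular the walk stays in $\Omega$, so $\mathcal M$ is irreducible.

Consider a step, in either direction, between patterns $G\subset G'$ with states $z=z_{pq}(G)$ and $z'=z_{pq}(G')$. A point $y\in G\cap K$ also lies in $G'$, so (11) holds for both $z$ and $z'$ with the same $y$. Since $\pi(p)\pi(q)=\prod_iP_iP'_i$, we get

$$\pi(p)\pi(q)\le(gh)^D\min\{\pi(z),\pi(z')\}\,E_G(p,q),\tag{12}$$

where

$$E_G(p,q)=\prod_{i:\,G_i=1}P_i\ \prod_{i:\,G_i=0}P'_i\ \prod_{i:\,G_i=*}(P_i+P'_i).$$

*Summing over endpoints.* The smaller pattern $G$ has at most $d$ stars. We claim that for fixed $G$ and $z$,

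$$\sum_{p,q\in\Omega:\ z_{pq}(G)=z}E_G(p,q)\le(2k+2)^d\le(4k)^d .\tag{13}$$

The $i$th factor of $E_G$ depends only on the first $i$ symbols of $p$ and $q$. Fix the first $i-1$ symbols of both, and sum this factor over the permitted pairs $(p_i,q_i)$. If $G_i\in\{0,1\}$, then $z$ dictates one of the two symbols and the factor is the conditional probability of the other. The sum is then at most $1$. If $G_i=*$, the sum is at most $2(k+1)$. Summing out the positions in the order $n,n-1,\ldots,1$ proves (13).

*Congestion.* Fix an edge $e$ of $\mathcal M$, joining two states that differ in position $i$. If a step between $G\subset G'$ crosses $e$, then $G'$ has its additional star at $i$, and $z_{pq}(G)$ is the end of $e$ that is nonzero there. There are at most $n(3n^2)^d$ choices of $G'$, and then two choices of $G$.

Let $C(e)$ be the sum of $\pi(p)\pi(q)$ over all steps of all the walks that cross $e$. By (12) and (13),

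$$C(e)\le2n(3n^2)^d\,(4k)^d\,(gh)^D\cdot2kn\,Q(e).$$

For any $f$, the Cauchy–Schwarz inequality along each walk gives

$$\mathrm{Var}_\pi f=\frac12\sum_{p,q}\pi(p)\pi(q)(f(p)-f(q))^2\le\frac{(3n^2)^D}2\sum_{e=\{z,z'\}}C(e)\,(f(z)-f(z'))^2 .$$

Hence $t_{\rm rel}\le6kn^4(36kn^4)^d(gh)^D\le(36n^4kgh)^D$. □

**Corollary 7** *Fix $d\ge1$. On every $(g,h)$-bounded instance with $d$ knapsack hyperplanes, $\mathcal M$ is within variation distance $\epsilon$ of $\pi$, from any start, after*

$$(36n^4kgh)^{d+1}\bigl(n\ln((k+1)h)+\ln1/\epsilon\bigr)$$

*steps. The exponent of any one of $k$, $g$, $h$ cannot be lowered, even at the cost of an arbitrary polynomial in $n$ and the other two.*

**Proof:** By (2), every $p\in\Omega$ has $\pi(p)\ge((k+1)h)^{-n}$. The bound follows from Theorem 6 and Lemma 1.

For the second claim, fix two of the three parameters at $2$ and let the third, $X$, grow. Theorem 2(a) applies with $s=\ell$ and some $n=O_d(\log^4X)$. It gives $t_{\rm mix}\ge X^{d+1}$. □

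## 4 Example applications

### 4.1 Approximating truncated sums

Theorem 6 extends the approximation scheme of [3, Corollary 6] to truncated sums. We use a different reduction from summation to sampling, which needs no initial estimate of $|\Omega|$.

**Corollary 8** *Fix $d$. Suppose that $w$ is $(g,h)$-bounded for known $g$ and $h$, and that the summands in (6) can be evaluated in polynomial time. Then $W$ can be estimated within a factor $1\pm\epsilon$, with probability at least $3/4$, in time polynomial in the input size, $n$, $k$, $g$, $h$ and $1/\epsilon$.*

**Proof:** Conditioning $\pi$ on a prefix of positive probability gives another distribution of the form (6), with the same $g$ and $h$ and with $\varphi$ translated. Its all-zero state maximizes $\varphi$, so it has probability at least $((k+1)h)^{-n}$. Started there, $\mathcal M$ samples this distribution in polynomial time, by Theorem 6 and Lemma 1.

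Now use the reduction of Jerrum, Valiant and Vazirani [11]. Build a state $p$ one position at a time, choosing the most frequently sampled symbol and estimating its conditional probability to relative error $O(\epsilon/n)$. The product estimates $\pi(p)$, and $W=w(p)\varphi(a(p))/\pi(p)$. □

### 4.2 Pruning ensembles of classifiers

In [3, Section 4.2], classifier $i$ casts a real weighted vote $c_i(x)$ on example $x$. A pruning $p\in\{0,1\}^n$ has margin $p(x)=\sum_ip_ic_i(x)$. Weighted Majority gives it weight $w(p)=\alpha^{\sum_ip_i\theta_i}$, where $\alpha>1$ and $\theta_i$ is the sum of label times vote over past mistakes. It predicts by comparing $W^+=\sum_pw(p)\max\{p(x),0\}$ with the corresponding sum $W^-$ for negative margins.

The chain for $W^+$ has stationary distribution proportional to $w(p)\max\{p(x),0\}$. Put $B=\max_i|\theta_i|$. Corollary 31 of [3] states a bound of the form $\alpha^B\,\mathrm{poly}(n,B)$, assuming that the hypercube is untruncated. Without that assumption the correct dependence is $\alpha^{2B}$.

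**Corollary 9** *If some pruning has positive margin, the chain for $W^+$ has $t_{\rm rel}\le1296\,n^8\alpha^{2B}$. Conversely, fix $\alpha>1$. For all large $B$ there are $O(B^4)$ real-valued classifiers and two examples such that, on the second example, $\max_i|\theta_i|=B$ and this chain has relaxation and mixing times $\Omega(\alpha^{2B}/B^6)$.*

**Proof:** Exchange the symbols $0$ and $1$ wherever $c_i(x)>0$. The margin becomes $b-a(p)$ with nonnegative loads and $b>0$. The upper bound is Theorem 6 with $d=k=g=1$, $h=\alpha^B$ and $\varphi(r)=\max\{b-r,0\}$.

For the lower bound, take the instance of Theorem 2 with $d=k=g=1$, $h=2\alpha^B$, $s=\ell$ and $n=O(B^4)$. Fix a state $p^\circ$ of class $(0,0)$, and let pruning $p$ represent the state $p\oplus p^\circ$. The weight of that state is $\alpha^{\sum_ip_i\theta_i}$ for numbers $\theta_i$ with $|\theta_i|\le B$. Its slack $t-(1+1/L)u_1$ is a linear function of $p$.

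Add one *special* classifier with $\theta_i=0$, and $n+1$ *idle* classifiers with $\theta_i=-B$. The first example has label $+1$ and votes $c_i=\theta_i$. Initially all weights are $1$, so $W^+-W^-$ is a positive multiple of $\sum_i\theta_i<0$. The algorithm errs and acquires the required weights.

On the second example, choose the first $n$ votes so that they contribute the slack to the margin. Give the special classifier the vote $1/(2L)$ and the idle ones the vote $0$. The slack is a multiple of $1/L$, so a positive margin implies (3). Conversely, if (3) holds and the special classifier is present, the margin is at least $1/(2L)$. All margins are at most $n$.

Use the cut $S=\{t\le T\}$ from the proof of Theorem 2. The idle classifiers multiply all masses by a common factor, which cancels. Each side of the cut has mass at least $1/(2L)$, and the bound on the landing set grows by a factor of at most $2n$. By (5),

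$$R(S)\ge\frac{2\alpha^{2B}}{4Ln}.$$

Since $Ln=O(B^6)$, Lemma 1 completes the proof. □

### 4.3 Discussion

The two parts of Theorem 2 separate two sources of slow mixing. The factor $(nkh)^{d+1}$ comes from the capacity left unused when positions change one at a time. The factor $g^{d+1}$ comes from interactions inside the blocks, and it has no counterpart for uniform or product weights. By part (b), allowing $s$ positions to change at once reduces this lower bound by only a factor of order $s$, for fixed $d$ and $s$ as large as $\sqrt n/\mathrm{polylog}(nkgh)$. Substituting another local sampler for the Metropolis rule, an option raised in [3, Section 6], therefore cannot restore a linear dependence on $g$.

When $d\ge2$, some restriction on the hyperplanes is necessary for any upper bound. Two opposite hyperplanes can cut out the middle layer of $\{0,1\}^n$, in which no two states are neighbors.

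## 5 Conclusions and future work

For weights that are $(g,h)$-bounded on the whole hypercube, the mixing theorem of [3] extends to any fixed number $d\ge1$ of knapsack hyperplanes. Its dependence on $k$, $g$ and $h$ must be raised to the power $d+1$, and that power suffices.

Two questions remain. First, our bounds leave the exponent of $n$ in the relaxation time between $d+1$ and $4(d+1)$. The loss comes from counting all simple patterns twice, once for the length of a path and once for the congestion. Second, Theorem 2 concerns local Markov chains on $\Omega$ and says nothing about other ways of estimating $W$. It would be useful to know how the cost of the best algorithm for these sums grows with $g$.
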